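# Instance-Optimal Private Graph Convolutions via Stable Factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $k$-neighbor-level adjacency, a private Graph Neural Network (GNN) must hide the attributes of a node together with $k$ of its incoming and $k$ of its outgoing edges. Chien et al. showed that perturbing the graph convolution $\mathbf{AH}$ requires noise variance proportional to the maximum degree. A decoupled layer $\mathbf{AW}$ with private $\mathbf W$ requires variance proportional only to $k$, but it no longer aggregates node features. We ask whether a decoupled layer can compute the true convolution, and how accurately this can be done on a given graph.

We show that decoupling loses nothing. For fixed privacy parameters and embedding dimension, the optimal root mean squared error of an unbiased private convolution is $\Theta(\Gamma(\mathbf A)+\sqrt k)$ on every graph, for $k<n/2$. Here $\Gamma$ is the factorization norm that governs the case of a *public* graph. Our decoupled layer matches the best public-graph factorization mechanism up to a factor $1+\eta$ and an additive $O(\sqrt k)$. A second layer does the same for the worst node, with additive term $O(\sqrt k\log^2 n)$. Neither needs a degree bound. The main tool is a near-optimal matrix factorization that is Lipschitz in the matrix being factorized. We also show that biased mechanisms cannot remove either term in the minimax sense.

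## 1 Introduction

The basic operation of a GNN is the graph convolution $\mathbf{AH}$, which gives each node the sum of its neighbors' embeddings. Both factors can be sensitive, often to different degrees. Chien et al. [1] model this with $k$-neighbor-level adjacency, under which one node may change its attributes and $k$ entries of its row and of its column in $\mathbf A$. Their notion of Graph Differential Privacy (GDP) requires that such a change be hidden from the other nodes.

The same work contrasts two designs. Adding independent noise to $\mathbf{AH}$, as GAP [2] does, costs variance proportional to the maximum degree $D$, however small $k$ is. Their decoupled design, DPDGC, publishes a private weight matrix $\mathbf W$ and perturbs $\mathbf{AW}$, at variance proportional to $k$. The two designs compute different things, since the second never aggregates features. This leaves a basic question.

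> *Can a decoupled layer compute the actual convolution $\mathbf{AH}$, and what is the least error with which any private layer can do so on a given graph?*

If $\mathbf A$ were public, one would use the factorization mechanism [3, 4], which adds noise correlated according to an optimal factorization $\mathbf A=\mathbf{LR}$. Its error is proportional to a factorization norm $\Gamma(\mathbf A)\le\sqrt D$. This norm is $O(1)$ for planar graphs and for unions of cliques, whatever their degrees. However, the correlations disclose the graph. On a directed star, for example, the optimal mechanism gives all leaves the same noisy value and gives every other node exactly zero.

**Our contributions.** We show that the benefit of optimal correlations survives when the graph is secret. Let $\sigma$ be the Gaussian noise scale that protects a single embedding. For any fixed $\eta>0$, we construct two unbiased decoupled layers that are private on all graphs. Their errors, averaged over nodes and at the worst node respectively, satisfy

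$$\mathrm{err}_{\rm avg}\le(1+\eta)\,\sigma\,\Gamma_{\rm avg}(\mathbf A)+O(\sqrt k),\qquad \mathrm{err}_{\max}\le(1+\eta)\,\sigma\,\Gamma_{\max}(\mathbf A)+O(\sqrt k\log^2n)$$

(Theorems 5.1 and 5.2). Here $\Gamma_{\max}$ is the $\gamma_2$ norm. The costs of attribute privacy and topology privacy therefore add. In particular, when $k\ll\Gamma_{\rm avg}(\mathbf A)^2$, hiding the topology is asymptotically free for the average error.

We complement this with lower bounds (Theorem 6.1). Every unbiased layer, decoupled or not, has error $\Omega(\Gamma(\mathbf A)+\sqrt k)$ on every dataset. For arbitrary layers, the first term is necessary on every graph, and the second is necessary already on graphs with $\Gamma_{\max}=O(\log k)$.

The main text contains proof sketches, and the Appendix contains complete proofs.

## 2 Related works

**Private graph convolutions.** GAP [2] calibrates its noise to a degree bound. The node-stable projections of Aden-Ali et al. [5] enforce such a bound privately, but do so by discarding edges at high-degree nodes. One can instead perturb attributes independently before aggregating [6], and Rutter et al. [7] follow this with a second layer of noise that protects edges. The variance at a node then grows with its degree. Our layers have the same two-stage form, with correlated noise in the first stage. Exempting a user's own output is the idea behind joint differential privacy [8].

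**Factorization mechanisms.** For public workloads, factorization mechanisms are optimal up to constants among noise-adding mechanisms and for large datasets [4], and among unbiased mechanisms [9]. Factorizations can also be computed online at a polylogarithmic loss [10]. None of these results protects the workload. Analyst privacy [11] does protect queries, but its error bounds are worst-case over workloads. We know of no earlier mechanism that attains the factorization norm of a secret matrix.

**Data-dependent Gaussian noise.** Noise with a secret covariance is private if the covariance is stable in relative Frobenius norm [12, 13, 14]. The closest technique to ours is that of Eliáš et al. [12] for releasing cuts. They stabilize a semidefinite program with a log-determinant term and drive an iterative method by Gaussian samples from its solution. We borrow both devices. Their objective is linear in the graph, whereas ours is nonlinear and needs different stability arguments. Our weight update is modeled on the John ellipsoid iteration of Cohen et al. [15], private versions of which are studied in [16, 17].

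## 3 Preliminaries

**Notation.** We write $\mathbf S_i$ for the $i$th row of $\mathbf S$, and $\mathbf S_{\setminus r}$ for $\mathbf S$ without row $r$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_*$ the nuclear norm. For symmetric $\mathbf C$, let $|\mathbf C|=(\mathbf C^2)^{1/2}$.

**Graph datasets.** A dataset $\mathcal D=(\mathbf H,\mathbf A)$ consists of embeddings $\mathbf H\in\mathbb R^{n\times h}$ with $\|\mathbf H_i\|\le1$ and the adjacency matrix $\mathbf A\in\{0,1\}^{n\times n}$ of a directed graph without loops. Fix $k\ge1$. Following [1], $\mathcal D$ and $\mathcal D'$ are *adjacent at $r$* if they differ only in $\mathbf H_r$, in at most $k$ entries of row $r$ of $\mathbf A$, and in at most $k$ entries of column $r$. In particular, $\|\mathbf A-\mathbf A'\|_F^2\le2k$. Primes always refer to $\mathcal D'$.

### 3.1 Differential privacy and factorization norms

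We use the Rényi divergence $D_\alpha(p\|p')=\frac1{\alpha-1}\log\int p^\alpha p'^{\,1-\alpha}$, which is nondecreasing in $\alpha$. Bounds on it are preserved by post-processing and add under adaptive composition [18]. Throughout,

$$\alpha>1,\qquad\gamma>0,\qquad\sigma^2=2\alpha/\gamma,\qquad\theta\in(0,1/2].$$

Let $\|\mathbf L\|_{\rm avg}=\|\mathbf L\|_F/\sqrt n$ and $\|\mathbf L\|_{\max}=\max_i\|\mathbf L_i\|$. For $\bullet\in\{{\rm avg},\max\}$, define

$$\Gamma_\bullet(\mathbf A)=\min\{\|\mathbf L\|_\bullet:\ \mathbf A=\mathbf{LR},\ \text{every column of }\mathbf R\text{ has norm at most }1\}.$$

Both are norms [4, 9], and both are invariant under sign changes of rows and columns. When $\mathbf A$ is public, the factorization mechanism outputs $\mathbf L(\mathbf{RH}+\sigma\mathbf G)$ with $\mathbf G$ standard Gaussian. It is $(\alpha,\gamma)$-Rényi DP, and its error per coordinate is $\sigma\Gamma_\bullet(\mathbf A)$.

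### 3.2 Geometry of positive definite matrices

For $\mathbf X,\mathbf Y\succ0$, define

$$\operatorname{dist}(\mathbf X,\mathbf Y)=\|\log(\mathbf X^{-1/2}\mathbf Y\mathbf X^{-1/2})\|_F,\qquad \mathbf X\#\mathbf Y=\mathbf X^{1/2}(\mathbf X^{-1/2}\mathbf Y\mathbf X^{-1/2})^{1/2}\mathbf X^{1/2}.$$

We use the following standard facts [19, Chapters 4 and 6].

* **(P1)** $\operatorname{dist}$ is the shortest-path distance for the length $\int\|\mathbf X_t^{-1/2}\dot{\mathbf X}_t\mathbf X_t^{-1/2}\|_F\,dt$. It is invariant under inversion and congruence. If $\operatorname{dist}(\mathbf X,\mathbf Y)\le\beta$, then $e^{-\beta}\mathbf X\preceq\mathbf Y\preceq e^\beta\mathbf X$. By Cauchy interlacing, passing to principal submatrices does not increase $\operatorname{dist}$.
* **(P2)** The geometric mean $\#$ is monotone in each argument and commutes with inversion and congruence. It satisfies $(\mathbf X\#\mathbf Y)_{ii}\le\sqrt{\mathbf X_{ii}\mathbf Y_{ii}}$.
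* **(P3)** $\operatorname{dist}(\mathbf X\#\mathbf Y,\mathbf X'\#\mathbf Y')\le\frac12\operatorname{dist}(\mathbf X,\mathbf X')+\frac12\operatorname{dist}(\mathbf Y,\mathbf Y')$.

## 4 Private graph convolutions

**Definition 4.1 (Private layer).** A *layer* is a randomized algorithm that maps $\mathcal D$ to a public output $\mathbf W$ and node embeddings $\mathbf Z\in\mathbb R^{n\times h}$. It is *$k$-neighbor $(\alpha,\gamma)$-private* if, for all $r$ and all datasets adjacent at $r$,

$$D_\alpha\big((\mathbf W,\mathbf Z_{\setminus r})\,\|\,(\mathbf W',\mathbf Z'_{\setminus r})\big)\le\gamma.$$

It is *unbiased* if $\mathbb E\mathbf Z=\mathbf{AH}$ for every dataset. Its errors on $\mathcal D$ are

$$\mathrm{err}_i^2=\tfrac1h\mathbb E\|\mathbf Z_i-[\mathbf{AH}]_i\|^2,\qquad \mathrm{err}_{\rm avg}^2=\tfrac1n\textstyle\sum_i\mathrm{err}_i^2,\qquad \mathrm{err}_{\max}=\max_i\mathrm{err}_i.$$

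Privacy of $\mathbf Z_{\setminus r}$ is the property that [1] proves for both GAP and DPDGC. It is stronger than privacy of a single prediction, and it is what allows a classifier to be trained on $\mathbf Z$.

Both of our constructions are instances of the decoupled layer

$$\mathbf W=\mathbf H+\mathbf P^{-1/2}\mathbf G,\qquad \mathbf Z=\mathbf{AW}+s\mathbf N, \tag{1}$$

where $\mathbf G$ and $\mathbf N$ are independent standard Gaussian $n\times h$ matrices. The scale $s$ is public. The precision matrix $\mathbf P\succ0$ depends on the graph and is never released. Given $\mathbf W$, each node can compute $\mathbf Z_i$ from its own neighbor list.

**Lemma 4.2.** Let $\mathcal D,\mathcal D'$ be adjacent at $r$, and let $0<\beta\le\theta/(3\alpha)$. Suppose that $\operatorname{dist}(\mathbf P,\mathbf P')\le\beta$ and $k(\mathbf P'^{-1})_{rr}\le\beta^2s^2$. Then (1) satisfies

$$D_\alpha\big((\mathbf W,\mathbf Z_{\setminus r})\|(\mathbf W',\mathbf Z'_{\setminus r})\big)\le\frac{2\alpha\mathbf P_{rr}}{(1-\theta)^2}+9\alpha h\beta^2 .$$

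Layer (1) is unbiased, with $\mathrm{err}_i^2=\mathbf A_i\mathbf P^{-1}\mathbf A_i^\top+s^2$. We therefore need a matrix $\mathbf P$ that has a small diagonal, makes this error small, and is stable under changes of $\mathbf A$.

## 5 Decoupled graph convolutions with optimal error

### 5.1 Average error and a stable convex program

**The layer.** Set

$$\beta=\frac13\min\Big\{\frac\theta\alpha,\sqrt{\frac{\theta\gamma}{\alpha h}}\Big\},\qquad\lambda=\frac{k}{\theta\beta^2},\qquad v=\frac{(1-\theta)^3}{\sigma^2}.$$

Let $\mathbf Q_{\mathbf A}$ be the unique solution of the strictly convex program

$$\min\ \operatorname{tr}(\mathbf A\mathbf Q^{-1}\mathbf A^\top)-\lambda\log\det\mathbf Q\quad\text{subject to}\quad\mathbf Q\succeq\theta\mathbf I,\ \ \mathbf Q_{jj}\le1\ \text{ for all }j. \tag{2}$$

Run (1) with $\mathbf P=v\mathbf Q_{\mathbf A}$ and $s^2=\lambda/v$.

**Theorem 5.1.** This layer is unbiased and $k$-neighbor $(\alpha,\gamma)$-private. On every dataset,

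$$\mathrm{err}_{\rm avg}^2\le\frac{\sigma^2}{(1-\theta)^4}\Big(\Gamma_{\rm avg}(\mathbf A)^2+18k\max\Big\{\frac{\alpha^2}{\theta^3},\frac{\alpha h}{\gamma\theta^2}\Big\}\Big).$$

*Sketch of the proof:* One edge can change the gradient of (2) by an amount that grows with the degree, so the usual strong convexity argument does not suffice. We use instead the joint convexity of $\operatorname{tr}(\mathbf A\mathbf Q^{-1}\mathbf A^\top)$ in $(\mathbf A,\mathbf Q)$. Adding the optimality conditions for $\mathbf A$ and $\mathbf A'$ and completing a square gives

$$\operatorname{dist}(\mathbf Q_{\mathbf A},\mathbf Q_{\mathbf A'})^2\le\frac{\|\mathbf A-\mathbf A'\|_F^2}{2\theta\lambda}. \tag{3}$$

The constraint $\mathbf Q\succeq\theta\mathbf I$ costs a factor $1/(1-\theta)$ in the objective, and the barrier costs $\lambda$ per node.

### 5.2 Worst-node error and a stable $\gamma_2$ factorization

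An average guarantee may serve high-degree nodes poorly. Reweighting the rows in (2) does not fix this, because the bound (3) then grows with the largest weight. We need a construction that remains stable under very uneven weights.

**The layer.** For a positive probability vector $\mathbf w\in\mathbb R^{2n}$ and $\mathbf\Omega=\operatorname{diag}(\mathbf w)$, define

$$\mathbf B=\begin{pmatrix}\tau\mathbf I&\mathbf A\\ \mathbf A^\top&-\tau\mathbf I\end{pmatrix},\qquad \mathbf M(\mathbf A,\mathbf w)=\mathbf\Omega^{-1/2}\big|\mathbf\Omega^{1/2}\mathbf B\mathbf\Omega^{1/2}\big|\mathbf\Omega^{-1/2}. \tag{4}$$

Let $\Lambda=2+\log(2n/\theta)$, and let $T$ be the least power of two with $T\ge\Lambda/\theta$. Set

$$q=\Big\lceil\frac{40\Lambda}{\theta^2}+\frac{2\alpha\gamma}\theta\Big\rceil,\quad \beta=\frac13\min\Big\{\frac\theta\alpha,\sqrt{\frac{\theta\gamma}{\alpha(qT+h)}}\Big\},\quad \tau=\frac{2\Lambda\sqrt k}\beta,\quad v_0=\frac{(1-\theta)^5}{\sigma^2}.$$

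1. Start from uniform weights $\mathbf w^{(1)}$. For $t=1,\dots,T$, publish $q$ independent samples from $\mathcal N(0,\mathbf M^{(t)})$, where $\mathbf M^{(t)}=\mathbf M(\mathbf A,\mathbf w^{(t)})$. Let $\hat m_i$ be the mean square of their $i$th coordinates, and set
$$w^{(t+1)}_i=(1-\theta)\frac{w^{(t)}_i\hat m_i}{\sum_jw^{(t)}_j\hat m_j}+\frac\theta{2n}.$$
2. Combine $\mathbf M^{(1)},\dots,\mathbf M^{(T)}$ by $\#$ along a complete binary tree to obtain $\bar{\mathbf M}$. Let $\mathbf Y$ be its lower right $n\times n$ block, and let $m=\max_{i\le2n}\bar{\mathbf M}_{ii}$.
3. Publish $v$, defined as $v_0$ times the mean square of $q$ independent samples from $\mathcal N(0,1/m)$.
4. Run (1) with $\mathbf P=v\mathbf Y$ and $s^2=\tau/v$.

**Theorem 5.2.** This layer, including everything it publishes, is $k$-neighbor $(\alpha,\gamma)$-private. It is unbiased, and on every dataset

$$\mathrm{err}_{\max}\le\frac{\sigma}{(1-\theta)^8}\big(\Gamma_{\max}(\mathbf A)+2\tau\big).$$

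For fixed $\alpha,\gamma,\theta$, we have $\tau=O\big(\sqrt k\,\log n\,\sqrt{h+\log^2n}\big)$.

The theorem rests on the following lemma.

**Lemma 5.3 (Stable factorization).** Let $\mathbf A,\mathbf A'$ be any real $n\times n$ matrices, let $\tau>0$, and suppose $w_i\ge\theta/(2n)$ for all $i$. Then $\mathbf M=\mathbf M(\mathbf A,\mathbf w)$ satisfies:

* (a) $\mathbf M=\mathbf B\mathbf M^{-1}\mathbf B$;
* (b) $\sum_iw_i\mathbf M_{ii}\le\Gamma_{\max}(\mathbf A)+\tau$;
* (c) $\mathbf M\succeq(\tau/\Lambda)\mathbf I$;
* (d) $\operatorname{dist}(\mathbf M,\mathbf M(\mathbf A',\mathbf w))\le\sqrt2\,\Lambda\|\mathbf A-\mathbf A'\|_F/\tau$.

*Sketch of the proof:* Part (a) says that $\mathbf M$ encodes a factorization of $\mathbf A$ whose cost is at most the largest diagonal entry of $\mathbf M$. Part (b) is the easy half of the dual formula for $\gamma_2$ [20]. The key step is (c). Because the diagonal blocks of $\mathbf B$ have opposite signs, they cannot be cancelled by $\mathbf A$, and a resolvent integral shows that uneven weights cost only a logarithm. Part (d) then follows by differentiation.

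For the theorem, the weight update bounds the geometric mean over $t$ of each $\mathbf M^{(t)}_{ii}$. The matrix geometric mean turns this into a bound on $\bar{\mathbf M}_{ii}$, and it preserves (a), (c) and (d).

### 5.3 GDP guarantees for complete models

**Corollary 5.4.** Consider a model built from three parts:

* a node-wise encoder with outputs in the unit ball, whose weights are $(\alpha,\gamma_{\rm enc})$-Rényi DP;
* $L$ layers that are $k$-neighbor $(\alpha,\gamma)$-private, each followed by row normalization;
* a node-wise classifier whose training is $(\alpha,\gamma_{\rm cls})$-Rényi DP with respect to one node's embeddings and label.

This model is $k$-neighbor $(\alpha,\gamma_{\rm enc}+L\gamma+\gamma_{\rm cls})$-GDP in the sense of [1], with no assumption on the degrees.

## 6 Lower bounds and comparisons

**Theorem 6.1.** Let $\alpha\ge2$, $\chi=e^\gamma-1$ and $\bullet\in\{{\rm avg},\max\}$. Every $k$-neighbor $(\alpha,\gamma)$-private layer satisfies the following.

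* (a) If it is unbiased and $k\le(n-1)/2$, then on every dataset
$$\mathrm{err}_\bullet\ge\chi^{-1/2}\max\{\Gamma_\bullet(\mathbf A)/2,\ \sqrt k/4\}.$$
* (b) For every graph $\mathbf A$,
$$\sup_{\mathbf H}\mathrm{err}_\bullet\ge e^{-\gamma/2}\,\Gamma_\bullet(\mathbf A)/(4\sqrt h).$$
* (c) Let $b=\lceil\sqrt k\rceil$ and $n\ge(k+1)b$. There is a dataset with $\Gamma_{\max}(\mathbf A)\le1+\log_2b$ on which
$$\mathrm{err}_{\rm avg}\ge(2h)^{-1/2}\min\big\{\sqrt k/7,\ \sqrt{k/(96\chi)}-\tfrac12\big\}.$$

*Sketch of the proof:* The first term of (a) adapts the argument of Nikolov and Tang [9] to the exempt row. The second term comes from flipping $k$ random edges. Part (b) replaces the noise covariance by a posterior covariance. Part (c) is a fingerprinting argument in the style of [21], applied to a graph with nested neighborhoods.

**Optimal rates.** Fix $\alpha\ge2$, $\gamma$ and $h$. By Theorems 5.1 and 6.1(a), the optimal average error of unbiased layers is $\Theta(\Gamma_{\rm avg}(\mathbf A)+\sqrt k)$ on every dataset. One decoupled layer attains this rate on all datasets at once.

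For arbitrary layers, take $n$ as in (c) and $1+\log_2b\le g\le\max_{\mathbf A}\Gamma_{\rm avg}(\mathbf A)$. One edge changes $\Gamma_{\rm avg}$ by at most $n^{-1/2}$, so some graph has $\Gamma_{\rm avg}\in[g-n^{-1/2},g]$. Theorem 5.1 and parts (b) and (c) then show that the minimax average error over $\{\Gamma_{\rm avg}(\mathbf A)\le g\}$ is $\Theta(g+\sqrt k)$.

**Comparison with existing designs.** Table 1 considers undirected graphs with maximum degree $D$ and average degree $\bar d$. "Independent noise" is layer (1) with $\mathbf P$ proportional to $\mathbf I$. The last row shows that on some graphs dependence on the degree is unavoidable.

*Table 1: Orders of squared error for fixed $\alpha,\gamma,h$. Two entries denote average / worst node.*

| Graph | $\Gamma_{\max}$ | GAP | Independent noise | Theorems 5.1 / 5.2 |
|---|---|---|---|---|
| Planar | $O(1)$ | $D$ | $k$ / $D+k$ | $k$ / $k\log^4n$ |
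| Disjoint cliques of size $D+1$ | $\le2$ | $D$ | $D+k$ | $k$ / $k\log^4n$ |
| Interval | $O(\log n)$ | $D$ | $\bar d+k$ / $D+k$ | $\log^2n+k$ / $k\log^4n$ |
| $D$-regular, no 4-cycle | $\Theta(\sqrt D)$ | $D$ | $D+k$ | $D+k$ / $D+k\log^4n$ |

## 7 Conclusions

A decoupled layer can aggregate node features with optimal error, provided that its public matrix carries noise correlated according to the graph. These correlations can be nearly as good as those designed for a public graph without disclosing the graph. Attribute privacy then costs the factorization norm, and topology privacy adds $\sqrt k$.

## Appendix A: Limitations

Our results concern the error of the convolution. We ran no experiments and make no claim about classification accuracy. The constants are large, the layers use dense matrices, and the analysis assumes exact arithmetic.

Optimality is proved for fixed $\alpha\ge2$, $\gamma$ and $h$. We do not know whether the factor $h$ in Theorem 5.1 or the logarithms in Theorem 5.2 are necessary. The factor $1+\eta$ is relative to the factorization mechanism, and our lower bounds against general layers lose constant factors. If a degree bound $D<k$ is promised, so that privacy is needed only on such graphs, GAP has the smaller error bound.

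## Appendix B: Proof of Lemma 4.2

**Lemma B.1.** If $\mathbf E$ is symmetric and $\alpha\|\mathbf E\|\le\theta$, then

$$D_\alpha\big(\mathcal N(0,\mathbf I)\,\|\,\mathcal N(\boldsymbol\mu,\mathbf I+\mathbf E)\big)\le\frac{\alpha\|\boldsymbol\mu\|^2}{2(1-\theta)}+\alpha\|\mathbf E\|_F^2.$$

In particular, if $\operatorname{dist}(\mathbf M,\mathbf M')\le\beta\le\theta/(3\alpha)$, then $D_\alpha(\mathcal N(0,\mathbf M)\|\mathcal N(0,\mathbf M'))\le4\alpha\beta^2$.

*Proof.* Let $x_i$ be the eigenvalues of $\mathbf E$, and let $\psi(x)=\alpha\log(1+x)-\log(1+\alpha x)$. Gaussian integration shows that the divergence equals

$$\frac\alpha2\boldsymbol\mu^\top(\mathbf I+\alpha\mathbf E)^{-1}\boldsymbol\mu+\frac1{2(\alpha-1)}\sum_i\psi(x_i).$$

We have $\psi(0)=0$ and $\psi'(x)=\frac{\alpha(\alpha-1)x}{(1+x)(1+\alpha x)}$. Hence $\psi(x)\le2\alpha(\alpha-1)x^2$ whenever $\alpha|x|\le1/2$, which gives the first claim. For the second, whiten by $\mathbf M$. Since $|e^x-1|\le2|x|$ for $|x|\le1$, we get $\|\mathbf E\|_F\le2\beta$. ∎

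*Proof of Lemma 4.2.* Apply to both outputs the same bijection

$$(\mathbf W,\mathbf Z_{\setminus r})\mapsto\big(\mathbf P^{1/2}(\mathbf W-\mathbf H),\ [\mathbf Z-\mathbf{AW}]_{\setminus r}/s\big).$$

Under $\mathcal D$ the image is standard Gaussian. Write $[\mathbf A'-\mathbf A]_{\setminus r}=\mathbf f\mathbf e_r^\top$, where $\|\mathbf f\|^2\le k$. Under $\mathcal D'$ the second component is $\mathbf f\mathbf W'_r/s+\mathbf N_{\setminus r}$. The image therefore has $h$ independent Gaussian columns with covariance $\mathbf I+\mathbf E$, where

$$\mathbf E=\begin{pmatrix}\mathbf P^{1/2}\mathbf P'^{-1}\mathbf P^{1/2}-\mathbf I&\mathbf P^{1/2}\mathbf P'^{-1}\mathbf e_r\mathbf f^\top/s\\ \mathbf f\mathbf e_r^\top\mathbf P'^{-1}\mathbf P^{1/2}/s&(\mathbf P'^{-1})_{rr}\,\mathbf f\mathbf f^\top/s^2\end{pmatrix}.$$

The diagonal blocks have Frobenius norms at most $2\beta$ and $\beta^2$. Since $\mathbf P\preceq2\mathbf P'$, each off-diagonal block has squared norm at most $2k(\mathbf P'^{-1})_{rr}/s^2\le2\beta^2$. Thus $\|\mathbf E\|_F\le3\beta\le\theta/\alpha$.

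The mean of the image has squared Frobenius norm at most $4\mathbf P_{rr}+k/s^2$. Moreover,

$$k/s^2\le\beta^2/(\mathbf P'^{-1})_{rr}\le\beta^2\mathbf P'_{rr}\le2\beta^2\mathbf P_{rr},$$

so this squared norm is at most $4\mathbf P_{rr}/(1-\theta)$. Summing Lemma B.1 over the $h$ columns completes the proof. ∎

## Appendix C: Proof of Theorem 5.1

**Stability.** Write $\mathbf Q=\mathbf Q_{\mathbf A}$, $\mathbf Q'=\mathbf Q_{\mathbf A'}$ and $\mathbf\Delta=\mathbf Q'-\mathbf Q$. Let $\mathbf U=\mathbf A\mathbf Q^{-1}$, $\mathbf U'=\mathbf A'\mathbf Q'^{-1}$ and $\mathbf K=\mathbf U'-\mathbf U$.

The gradient of (2) at $\mathbf Q$ is $-\mathbf U^\top\mathbf U-\lambda\mathbf Q^{-1}$, and the feasible set does not depend on the graph. Adding the two first-order optimality conditions gives

$$\lambda\langle\mathbf Q^{-1}-\mathbf Q'^{-1},\mathbf\Delta\rangle\le\langle\mathbf U'^\top\mathbf U'-\mathbf U^\top\mathbf U,\mathbf\Delta\rangle.$$

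Let $\mu_i$ be the eigenvalues of $\mathbf Q^{-1}\mathbf Q'$. The left side equals

$$\lambda\sum_i(\mu_i+\mu_i^{-1}-2)\ge\lambda\sum_i\log^2\mu_i=\lambda\operatorname{dist}(\mathbf Q,\mathbf Q')^2.$$

Since $\mathbf A'-\mathbf A=\mathbf U'\mathbf Q'-\mathbf{UQ}$, the right side equals

$$\operatorname{tr}\big(\mathbf K\mathbf\Delta(\mathbf U+\mathbf U')^\top\big)=2\langle\mathbf K,\mathbf A'-\mathbf A\rangle-\operatorname{tr}\big(\mathbf K(\mathbf Q+\mathbf Q')\mathbf K^\top\big).$$

This is at most $2\|\mathbf K\|_F\|\mathbf A'-\mathbf A\|_F-2\theta\|\mathbf K\|_F^2\le\|\mathbf A'-\mathbf A\|_F^2/(2\theta)$, which proves (3).

**Privacy.** For adjacent datasets, (3) gives $\operatorname{dist}(\mathbf P,\mathbf P')^2\le k/(\theta\lambda)=\beta^2$. We also have $k(\mathbf P'^{-1})_{rr}\le k/(v\theta)=\beta^2s^2$ and $\mathbf P_{rr}\le v$. Lemma 4.2 bounds the divergence by $(1-\theta)\gamma+\theta\gamma=\gamma$.

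**Error.** Let $F(\mathbf Q)=\operatorname{tr}(\mathbf A\mathbf Q^{-1}\mathbf A^\top)$, and let $\mathbf A=\mathbf{LR}$ attain $\Gamma_{\rm avg}(\mathbf A)$. The matrix $\mathbf Q_0=(1-\theta)\mathbf R^\top\mathbf R+\theta\mathbf I$ is feasible and satisfies $\mathbf R\mathbf Q_0^{-1}\mathbf R^\top\preceq\mathbf I/(1-\theta)$. Hence $F(\mathbf Q_0)\le n\Gamma_{\rm avg}(\mathbf A)^2/(1-\theta)$.

By convexity of $F$ and optimality of $\mathbf Q$,

$$F(\mathbf Q_0)-F(\mathbf Q)\ge\langle\nabla F(\mathbf Q),\mathbf Q_0-\mathbf Q\rangle\ge\lambda\langle\mathbf Q^{-1},\mathbf Q_0-\mathbf Q\rangle\ge-\lambda n.$$

Therefore

$$\mathrm{err}_{\rm avg}^2=\frac{F(\mathbf Q)/n+\lambda}{v}\le\frac{\sigma^2}{(1-\theta)^4}\big(\Gamma_{\rm avg}(\mathbf A)^2+2\lambda\big).$$

Substituting the value of $\lambda$ gives the claim. ∎

## Appendix D: Proof of Lemma 5.3

The matrix $\mathbf B$ is invertible, because $\mathbf B^2=\operatorname{diag}(\tau^2\mathbf I+\mathbf{AA}^\top,\ \tau^2\mathbf I+\mathbf A^\top\mathbf A)$. Let $\mathbf C=\mathbf\Omega^{1/2}\mathbf B\mathbf\Omega^{1/2}$, and write $\mathbf\Omega=\operatorname{diag}(\mathbf\Omega_1,\mathbf\Omega_2)$.

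**(a)** This follows from $\mathbf C|\mathbf C|^{-1}\mathbf C=|\mathbf C|$.

**(b)** We have $\sum_iw_i\mathbf M_{ii}=\|\mathbf C\|_*\le\tau+2\|\mathbf\Omega_1^{1/2}\mathbf A\mathbf\Omega_2^{1/2}\|_*$. If $\mathbf A=\mathbf{LR}$ attains $\Gamma_{\max}(\mathbf A)$, then

$$\|\mathbf\Omega_1^{1/2}\mathbf A\mathbf\Omega_2^{1/2}\|_*\le\|\mathbf\Omega_1^{1/2}\mathbf L\|_F\|\mathbf R\mathbf\Omega_2^{1/2}\|_F\le\Gamma_{\max}(\mathbf A)\sqrt{\operatorname{tr}\mathbf\Omega_1\operatorname{tr}\mathbf\Omega_2}\le\tfrac12\Gamma_{\max}(\mathbf A).$$

**(c)** Let $\mathbf S=\tau\mathbf\Omega$, with extreme eigenvalues $s_-\le s_+$, and let $\mathbf J=\operatorname{diag}(\mathbf I,-\mathbf I)$. Then $\mathbf{JC}-\mathbf S$ is real and skew-symmetric, a standard observation for saddle-point matrices [22].

Fix a real vector $\mathbf y$ and $t>0$. Put $\mathbf x=(\mathbf C+\mathrm it\mathbf I)^{-1}\mathbf y$ and $\nu=\|\mathbf S^{-1/2}\mathbf y\|$. Since $\mathbf J$ is orthogonal and commutes with $\mathbf S$,

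$$\|\mathbf S^{1/2}\mathbf x\|^2=\operatorname{Re}\,\mathbf x^*\mathbf J(\mathbf C+\mathrm it\mathbf I)\mathbf x=\operatorname{Re}\,\mathbf x^*\mathbf{Jy}\le\|\mathbf S^{1/2}\mathbf x\|\,\nu.$$

Hence $\|\mathbf S^{1/2}\mathbf x\|\le\nu$. We obtain three bounds on $\|\mathbf x\|^2=\mathbf y^\top(\mathbf C^2+t^2\mathbf I)^{-1}\mathbf y$:

$$\|\mathbf x\|^2\le\frac{\nu^2}{s_-},\qquad\|\mathbf x\|^2=\frac{\operatorname{Im}\mathbf x^*\mathbf y}{t}\le\frac{\nu^2}t,\qquad\|\mathbf x\|^2\le\frac{\|\mathbf y\|^2}{t^2}\le\frac{s_+\nu^2}{t^2}.$$

Use them on $(0,s_-]$, $[s_-,s_+]$ and $[s_+,\infty)$ respectively, in the identity

$$|\mathbf C|^{-1}=\frac2\pi\int_0^\infty(\mathbf C^2+t^2\mathbf I)^{-1}dt.$$

This gives $\mathbf y^\top|\mathbf C|^{-1}\mathbf y\le(2+\log(s_+/s_-))\nu^2\le\Lambda\,\mathbf y^\top\mathbf S^{-1}\mathbf y$. Thus $|\mathbf C|\succeq\mathbf S/\Lambda$, which is (c).

**(d)** Move along the segment from $\mathbf A$ to $\mathbf A'$ in unit time. The matrix $\mathbf C$ stays invertible, so $\mathbf V=|\mathbf C|$ is smooth. Differentiate $\mathbf V^2=\mathbf C^2$. In an orthonormal eigenbasis of $\mathbf C$, with eigenvalues $c_a$, this gives

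$$\dot{\mathbf V}_{ab}=\frac{c_a+c_b}{|c_a|+|c_b|}\,\dot{\mathbf C}_{ab}.$$

The multiplier has modulus at most one, as in the classical Lipschitz bound for the matrix absolute value [23]. Since $\mathbf V$ is diagonal in this basis,

$$\|\mathbf V^{-1/2}\dot{\mathbf V}\mathbf V^{-1/2}\|_F\le\|\mathbf V^{-1/2}\dot{\mathbf C}\mathbf V^{-1/2}\|_F\le\|\mathbf V^{-1/2}\mathbf\Omega^{1/2}\|^2\,\|\dot{\mathbf B}\|_F\le\frac\Lambda\tau\sqrt2\,\|\mathbf A'-\mathbf A\|_F.$$

The last step uses (c) at the current point of the segment. Integrating and applying (P1) gives (d). ∎

## Appendix E: Proof of Theorem 5.2

The weights always satisfy $w_i^{(t)}\ge\theta/(2n)$, so Lemma 5.3 applies in every round. By (P2),

$$\bar{\mathbf M}=\mathbf B\bar{\mathbf M}^{-1}\mathbf B,\qquad\bar{\mathbf M}\succeq(\tau/\Lambda)\mathbf I,\qquad\bar{\mathbf M}_{ii}\le\Big(\prod_t\mathbf M^{(t)}_{ii}\Big)^{1/T}. \tag{5}$$

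**Privacy of Step 1.** Fix datasets adjacent at $r$. The weights are functions of the published samples. Given the same earlier samples, Lemma 5.3(d) gives $\operatorname{dist}(\mathbf M^{(t)},\mathbf M'^{(t)})\le2\Lambda\sqrt k/\tau=\beta$. By Lemma B.1 and composition, Step 1 has divergence at most $4\alpha\beta^2qT$.

**Privacy of Steps 3 and 4.** Condition on all samples from Step 1. By (P3) and (P1),

$$\operatorname{dist}(\mathbf Y,\mathbf Y')\le\operatorname{dist}(\bar{\mathbf M},\bar{\mathbf M}')\le\beta,\qquad|\log(m/m')|\le\beta.$$

Let $p,p'$ be the densities of $v$ under the two datasets. Lemma B.1 gives $D_\alpha(p\|p')\le4\alpha\beta^2q$.

For each fixed value of $v$, we have $k(\mathbf P'^{-1})_{rr}\le k\Lambda/(v\tau)\le\beta^2s^2$. Lemma 4.2 therefore bounds the divergence of Step 4 by $2\alpha mv/(1-\theta)^2+9\alpha h\beta^2$. This bound depends on $v$, so we integrate it. With $a=2\alpha(\alpha-1)m/(1-\theta)^2$, the joint divergence of Steps 3 and 4 is at most

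$$D_\alpha(p\|p')+9\alpha h\beta^2+\frac1{\alpha-1}\log\widetilde{\mathbb E}\,e^{av},$$

where $\widetilde{\mathbb E}$ refers to the probability density proportional to $p^\alpha p'^{\,1-\alpha}$.

The density $p$ is Gamma with shape $q/2$ and rate $qm/(2v_0)$. The tilted density is therefore Gamma with the same shape and rate $q\tilde m/(2v_0)$, where

$$\tilde m=\alpha m-(\alpha-1)m'\ge(1-2\alpha\beta)m\ge(1-\theta)m.$$

Put $y=av_0/\tilde m$. Then $y\le(\alpha-1)(1-\theta)^2\gamma$, and $2y/q\le\theta$ by the choice of $q$. Hence

$$\log\widetilde{\mathbb E}\,e^{av}=-\frac q2\log\Big(1-\frac{2y}q\Big)\le\frac y{1-\theta}\le(\alpha-1)(1-\theta)\gamma.$$

Composing with Step 1, the total divergence is at most

$$(1-\theta)\gamma+\alpha\beta^2\big(4q(T+1)+9h\big)\le(1-\theta)\gamma+9\alpha\beta^2(qT+h)\le\gamma.$$

**Bounding $m$.** Let $\Phi=\Gamma_{\max}(\mathbf A)+\tau$. Given the past, each ratio $\hat m_i/\mathbf M^{(t)}_{ii}$ is the mean square of $q$ standard Gaussians. By the standard chi-square tail bound, it leaves $[1-\theta,1+\theta]$ with probability at most $2e^{-q\theta^2/8}\le2e^{-5\Lambda}$.

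The probability that this happens for some $i$ and $t$ is at most $4nTe^{-5\Lambda}\le\theta^3/(4n^2)$. Here we used $2T\le4\Lambda/\theta\le e^{2\Lambda}$ and $2n/\theta\le e^\Lambda$.

Outside this event, Lemma 5.3(b) gives

$$w_i^{(t+1)}\ge(1-\theta)^3\,w_i^{(t)}\,\mathbf M^{(t)}_{ii}/\Phi.$$

Multiply over $t$, and use $w_i^{(1)}=1/(2n)$, $w_i^{(T+1)}\le1$ and (5). Since $(2n)^{1/T}\le e^\theta$, we get

$$m\le(2n)^{1/T}(1-\theta)^{-3}\Phi\le(1-\theta)^{-4}\Phi.$$

On every outcome, Lemma 5.3(b) and (5) give $m\le2n\Phi/\theta$. Consequently,

$$\mathbb Em^2\le\big((1-\theta)^{-8}+\theta\big)\Phi^2\le(1-\theta)^{-9}\Phi^2.$$

**Error.** By (5), the symmetric matrix $\bar{\mathbf M}^{-1/2}\mathbf B\bar{\mathbf M}^{-1/2}$ squares to $\mathbf I$, so it has norm one. It follows that

$$(\mathbf x^\top\mathbf{By})^2\le(\mathbf x^\top\bar{\mathbf M}\mathbf x)(\mathbf y^\top\bar{\mathbf M}\mathbf y)\qquad\text{for all }\mathbf x,\mathbf y.$$

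Take $\mathbf x=\mathbf e_i$ with $i\le n$, and $\mathbf y=(0,\mathbf z)$. Then $(\mathbf A_i\mathbf z)^2\le m\,\mathbf z^\top\mathbf{Yz}$ for all $\mathbf z$, which means $\mathbf A_i\mathbf Y^{-1}\mathbf A_i^\top\le m$.

Given Steps 1–3, the layer is unbiased and has variance at most $(m+\tau)/v$ in every coordinate. Given Step 1,

$$\mathbb E[1/v]=\frac{qm}{(q-2)v_0}\le\frac{\sigma^2m}{(1-\theta)^6}.$$

Therefore

$$\mathrm{err}_i^2\le\sigma^2(1-\theta)^{-6}\,\mathbb E(m+\tau)^2\le\sigma^2(1-\theta)^{-15}(\Phi+\tau)^2.$$

This gives the stated error bound. The estimate of $\tau$ follows because $q$, $T$ and $\Lambda$ are all $O(\log n)$. ∎

## Appendix F: Proof of Corollary 5.4

Fix datasets adjacent at $r$. Reveal in order the encoder weights, the pair $(\mathbf W,\mathbf Z_{\setminus r})$ of each layer, and the classifier weights.

Given everything revealed so far, all input rows other than $r$ of the next module are determined, and they agree under the two datasets. Row $r$ may have different conditional laws, but the module's divergence bound holds for every pair of values of that row. Since $\exp((\alpha-1)D_\alpha)$ is jointly convex, the bound also holds for the mixtures. This is the argument of [1, Theorem B.1].

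Adaptive composition now gives $\gamma_{\rm enc}+L\gamma+\gamma_{\rm cls}$. The weights and the prediction for any node other than $r$ are post-processings of the revealed values, as GDP requires. ∎

## Appendix G: Proof of Theorem 6.1

We may assume that the errors under consideration are finite. Since $D_2\le D_\alpha\le\gamma$, the chi-square divergence between adjacent outputs is at most $\chi$. By Cauchy–Schwarz, for datasets adjacent at $r$ and any function $\varphi$ of $\mathbf Z_{\setminus r}$,

$$|\mathbb E_{\mathcal D'}\varphi-\mathbb E_{\mathcal D}\varphi|\le\sqrt{\chi\operatorname{Var}_{\mathcal D}\varphi}. \tag{6}$$

**Part (a), first term.** Let $\mathbf\Sigma$ be the average of the covariance matrices of the $h$ columns of $\mathbf Z$ under $\mathcal D$, so that $\mathbf\Sigma_{ii}=\mathrm{err}_i^2$.

For each coordinate $c$, one of the replacements $\mathbf H'_r=\pm\mathbf e_c^\top$ changes $\mathbf H_{rc}$ by at least one. Apply (6) to $\mathbf u^\top\mathbf Z\mathbf e_c$ and average over $c$. This gives

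$$(\mathbf u^\top\mathbf A\mathbf e_r)^2\le\chi\,\mathbf u^\top\mathbf\Sigma\mathbf u\qquad\text{whenever }u_r=0.$$

Thus $\sqrt\chi\,\mathbf\Sigma^{1/2}\mathbf u\mapsto\mathbf u^\top\mathbf A\mathbf e_r$, for $u_r=0$, is a well-defined linear functional of norm at most one. Let column $r$ of $\mathbf R$ be a vector of norm at most one that represents it.

The matrix $\mathbf K=\sqrt\chi\,\mathbf\Sigma^{1/2}\mathbf R$ agrees with $\mathbf A$ off the diagonal, and $\Gamma_\bullet(\mathbf K)\le\sqrt\chi\,\mathrm{err}_\bullet$. For a uniformly random diagonal sign matrix $\mathbf J$, we have $\mathbf A=\mathbf K-\mathbb E[\mathbf{JKJ}]$. Hence $\Gamma_\bullet(\mathbf A)\le2\sqrt\chi\,\mathrm{err}_\bullet$.

**Part (a), second term.** Fix $r$, and let $\mathbf\Sigma_0$ be $\mathbf\Sigma$ without row and column $r$. For $S\subseteq[n]\setminus\{r\}$ with $|S|=k$, put $\mathbf f_S=\sum_{i\in S}(1-2\mathbf A_{ir})\mathbf e_i\in\mathbb R^{n-1}$.

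Consider the two datasets with $\mathbf H'_r=\mathbf e_c^\top$ in which the entries $S$ of column $r$ are flipped and not flipped. Both are adjacent to $\mathcal D$, and the means of column $c$ of $\mathbf Z_{\setminus r}$ under them differ by $\mathbf f_S$. Applying (6) twice and averaging over $c$ gives

$$(\mathbf u^\top\mathbf f_S)^2\le4\chi\,\mathbf u^\top\mathbf\Sigma_0\mathbf u\qquad\text{for all }\mathbf u.$$

Choose $S$ uniformly, and let $p=k/(n-1)\le1/2$. Two given indices both lie in $S$ with probability $p_2\le p^2$. Therefore $\mathbb E\,\mathbf f_S\mathbf f_S^\top\succeq(p-p_2)\mathbf I\succeq(p/2)\mathbf I$.

It follows that $\mathbf\Sigma_0\succ0$ and $\mathbf f_S^\top\mathbf\Sigma_0^{-1}\mathbf f_S\le4\chi$. Taking expectations gives $\operatorname{tr}\mathbf\Sigma_0^{-1}\le8\chi/p$. By Cauchy–Schwarz, $\operatorname{tr}\mathbf\Sigma_0\ge(n-1)k/(8\chi)$, so $\mathrm{err}_{\max}^2\ge\mathrm{err}_{\rm avg}^2\ge k/(16\chi)$.

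**Part (b).** Let $\mathbf H_j=x_j\mathbf e_1^\top$ with independent uniform signs $x_j$. Partition $[n]$ into sets $U$ and $S$, and let $\mathbf K=\mathbb E\operatorname{Cov}(\mathbf x_S\mid\mathbf Z_U,\mathbf x_U)$.

Fix $j\in S$ and all signs except $x_j$. Let $p,p'$ be the densities of $\mathbf Z_U$ for $x_j=\pm1$. The expected posterior variance of $x_j$ is

$$\int\frac{2pp'}{p+p'}\ge\Big(\int\sqrt{pp'}\Big)^2=e^{-D_{1/2}(p\|p')}\ge e^{-\gamma}.$$

Further conditioning can only reduce expected variance, so $\mathbf u^\top\mathbf{Ku}\ge e^{-\gamma}u_j^2$ for all $\mathbf u$ and all $j\in S$. Hence $\mathbf K\succ0$, and the columns of $e^{-\gamma/2}\mathbf K^{-1/2}$ have norm at most one.

For $i\in U$, the estimate $\mathbf Z_{i1}$ cannot beat the conditional mean. Thus $h\,\mathbb E_{\mathbf x}\mathrm{err}_i^2\ge(\mathbf A_{US}\mathbf K\mathbf A_{US}^\top)_{ii}$. The factorization

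$$\mathbf A_{US}=(e^{\gamma/2}\mathbf A_{US}\mathbf K^{1/2})(e^{-\gamma/2}\mathbf K^{-1/2})$$

then shows that $\Gamma_\bullet(\mathbf A_{US})\le e^{\gamma/2}\sqrt h\,\sup_{\mathbf H}\mathrm{err}_\bullet$, where the block is padded with zeros to size $n\times n$. For a uniformly random partition, $\mathbf A=4\,\mathbb E\mathbf A_{US}$. Convexity of the norm gives (b).

**Part (c).** Let every row of $\mathbf H$ be $\mathbf e_1^\top$. Call the nodes $1,\dots,b$ hubs, and call the other $n_0=n-b\ge kb$ nodes leaves. Each leaf $i$ independently draws $c_i$ uniformly from $\{0,\dots,b\}$. Set $\mathbf A_{ij}=1$ exactly when $i$ is a leaf and $j\le c_i$.

Each prefix of $[b]$ is a disjoint union of at most $1+\log_2b$ dyadic intervals. Each hub lies in at most that many dyadic subintervals of $[b]$. Factoring through these intervals gives $\Gamma_{\max}(\mathbf A)\le1+\log_2b$.

Write $z_i=\mathbf Z_{i1}$, and let $\epsilon^2=n_0^{-1}\sum_i\mathbb E(z_i-c_i)^2$, where the sum is over leaves. For a hub $j$, let $I_j=\{i:c_i\in\{j-1,j\}\}$. For $i\in I_j$, let $\xi_{ij}=2(c_i-j)+1\in\{\pm1\}$. Split $I_j$, in index order, into at most $|I_j|/k+1$ groups of size at most $k$. Over all hubs there are at most $2n_0/k+b\le3n_0/k$ groups.

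Condition on $I_j$, take one of its groups $S$, and condition also on all $c_i$ with $i\notin S$. The signs in $S$ are then uniform, and any two sign patterns give datasets adjacent at $j$. Apply (6) to $\sum_{i\in S}\xi_{ij}(z_i-j+\frac12)$, taking as reference dataset one whose signs in $S$ are resampled independently. Under the reference dataset the output is independent of the $\xi_{ij}$. Averaging over both patterns and using Jensen's inequality gives, conditionally,

$$\mathbb E\sum_{i\in S}\xi_{ij}(z_i-j+\tfrac12)\le\Big(\chi\,\mathbb E\sum_{i\in S}(z_i-j+\tfrac12)^2\Big)^{1/2}.$$

Multiply by $\omega_j=j(b+1-j)\le(b+1)^2/4$, sum over all groups and hubs, and take expectations. On the left, the terms without $z_i$ have mean zero, and the coefficient of $z_i$ is $\omega_{c_i}-\omega_{c_i+1}=2c_i-b$. On the right, each leaf occurs at most twice, each time with $|z_i-j+\frac12|\le|z_i-c_i|+\frac12$. Cauchy–Schwarz yields

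$$\sum_i\mathbb E(2c_i-b)z_i\le\frac{(b+1)^2}4\,n_0\sqrt{6\chi/k}\;(\epsilon+\tfrac12).$$

Let $V=\operatorname{Var}c_i=b(b+2)/12\ge(b+1)^2/16$. The left side is at least $2n_0(V-\epsilon\sqrt V)$. There are two cases.

* If $\epsilon>\sqrt V/2$, then $\epsilon\ge\sqrt k/7$.
* Otherwise the left side is at least $n_0V$, and so $\epsilon+\frac12\ge\sqrt{k/(96\chi)}$.

Since $n_0\ge n/2$, some graph in the support has $\mathrm{err}_{\rm avg}^2\ge\epsilon^2/(2h)$. ∎

## Appendix H: The norms in Table 1

A 0/1 matrix with at most $a$ ones in each row, or at most $a$ ones in each column, has $\Gamma_{\max}\le\sqrt a$.

**Planar graphs.** The edges can be oriented with out-degree at most three. Hence $\mathbf A$ is a sum of two such matrices with $a=3$, and $\Gamma_{\max}\le2\sqrt3$.

**Disjoint cliques.** Both $\mathbf A+\mathbf I$ and $\mathbf I$ have $\Gamma_{\max}=1$.

**Interval graphs.** For intervals $[l_i,u_i]$, we have $\mathbf A_{ij}=1-\mathbf 1[i=j]-\mathbf 1[u_j<l_i]-\mathbf 1[u_i<l_j]$. After sorting the columns, the rows of each of the last two matrices are prefixes. The dyadic factorization from Appendix G gives $\Gamma_{\max}=O(\log n)$.

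**Regular graphs without 4-cycles.** Here $\operatorname{tr}\mathbf A^2=nD$ and $\operatorname{tr}\mathbf A^4\le2nD^2$, so Hölder's inequality gives $\|\mathbf A\|_*\ge n\sqrt{D/2}$. Since $\|\mathbf{LR}\|_*\le\|\mathbf L\|_F\|\mathbf R\|_F$, we conclude that $\sqrt{D/2}\le\Gamma_{\rm avg}(\mathbf A)\le\Gamma_{\max}(\mathbf A)\le\sqrt D$.
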